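# A Short Proof of the Minimax Property of Latent Information Priors for Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Koyama, Matsuda and Komaki that, under relative entropy loss, a minimax predictive density operator is obtained as a limit of Bayesian ones along priors converging to a latent information prior. The priors in our proof maximize the conditional Holevo mutual information plus $1/n$ times the logarithm of the smallest outcome probability. Their Bayesian predictive density operators are within $1/n$ of minimax, and the theorem follows by compactness. No matrix differentiation or minimax theorem is used. The same argument proves the accompanying complete class theorem.

**Keywords:** conditional Holevo mutual information; latent information prior; logarithmic barrier; minimax; quantum estimation

## 1. Introduction

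A quantum state has to be inferred from measurement outcomes, which are random [1]. When the error is measured by the relative entropy and averaged over a prior, the best estimate is the posterior mean of the state [2]. It is natural to ask which prior makes this estimate optimal in the worst case as well.

The question has a classical counterpart, in which one observes $x$ and predicts the distribution of $y$ under a model $p(x,y\mid\theta)$. Aitchison [3] showed that the Bayesian predictive density has the least average Kullback–Leibler risk. Komaki [4] introduced latent information priors, which maximize the conditional mutual information between $\theta$ and $y$ given $x$, and obtained minimax predictive densities from them.

Koyama, Matsuda and Komaki [5] carried this result over to quantum systems, using the conditional Holevo mutual information $I(\pi)$. Their main theorem ([5], Theorem 2) has two parts. The first says that a maximizer of $I$ yields a minimax Bayesian predictive density operator, provided that it gives every outcome positive probability. The second drops this proviso: along some sequence of priors converging to a maximizer, the Bayesian predictive density operators converge to a minimax one.

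Short arguments of the type needed for the first part are known. When nothing is observed, it is the characterization of channel capacity by the maximal distance property; see Kemperman [6] for distributions and Schumacher and Westmoreland [7] for density operators. Bondaschi and Gastpar [8] treat a classical conditional version by differentiation. Minimax theorems such as those in [9–11] equate the minimax risk with the largest Bayes risk. However, a least favorable prior says nothing about the estimate at an outcome to which it gives probability zero. This is the phenomenon behind stepwise Bayes procedures [12,13], and it is the difficulty in the second part.

The proofs of the second part that we know are those in [4,5] and the extension to Bregman divergences by Quadeer, Tomamichel and Ferrie [14]. All three maximize over the priors that dominate $\mu/n$, for an auxiliary prior $\mu$, and differentiate along a path built from the maximizers for two different values of $n$. In [5], the resulting terms are controlled by thinning the sequence until $n$ grows geometrically and by splitting the traces along the kernels of the limiting operators.

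In this paper, we remove all of these steps. Let $m(\pi)$ be the smallest marginal probability of an outcome under $\pi$, and let $\pi_n$ maximize

$$m(\pi)\,e^{nI(\pi)} \tag{1}$$

over all priors. The factor $m$ forces every outcome to have positive probability. Moreover, moving a fraction $u$ of the prior mass to a single point lowers $m$ by at most the factor $1-u$, however small $m$ may be. It follows that the risk of the Bayesian predictive density operator $\sigma_{\pi_n}$ satisfies

$$R(\theta,\sigma_{\pi_n})\le I(\pi_n)+\frac1n\qquad\text{for every }\theta, \tag{2}$$

and any convergent subsequence proves the theorem.

Both ingredients have precedents. The mixing inequality in Lemma 2 is the conditional form of inequality (14) in the arXiv version of [7]. The term $n^{-1}\log m$ is a logarithmic barrier [15], and (2) is analogous to the duality gap along the central path in convex programming ([16], Section 11.2). Our contribution is the observation that a barrier on the outcome probabilities makes the second part of the theorem almost as short as the first.

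## 2. Preliminaries

### 2.1. Quantum States and Measurements

Let X and Y be systems with finite-dimensional Hilbert spaces $\mathcal H^{\mathrm X}$ and $\mathcal H^{\mathrm Y}$. We write $d$ for the dimension of $\mathcal H^{\mathrm Y}$ and $\mathbf 1$ for its identity operator. A density operator is a positive semidefinite operator of trace one.

For $S\ge0$ and a density operator $\tau$ with spectral decomposition $\sum_i\lambda_i|\phi_i\rangle\langle\phi_i|$, we use the usual convention

$$-\operatorname{Tr}S\log\tau=\sum_i\langle\phi_i|S|\phi_i\rangle\,(-\log\lambda_i)\in[0,\infty], \tag{3}$$

where $-\log0=\infty$ and $0\cdot\infty=0$. The relative entropy of two density operators is

$$L(\sigma,\tau)=\operatorname{Tr}\sigma\log\sigma-\operatorname{Tr}\sigma\log\tau .$$

Klein's inequality states that $L(\sigma,\tau)\ge0$, with equality exactly when $\sigma=\tau$ [17].

The joint state of X and Y is a density operator $\sigma^{\mathrm{XY}}_\theta$, possibly entangled, with unknown $\theta\in\Theta$. We fix a measurement on X, that is, operators $E_x\ge0$ that are indexed by a finite set $\mathcal X$ and sum to the identity. Put

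$$S_\theta(x)=\operatorname{Tr}_{\mathrm X}(E_x\otimes\mathbf 1)\sigma_\theta^{\mathrm{XY}},\qquad p(x\mid\theta)=\operatorname{Tr}S_\theta(x).$$

The outcome $x$ occurs with probability $p(x\mid\theta)$ and leaves Y in the state $\sigma_{\theta,x}=S_\theta(x)/p(x\mid\theta)$.

### 2.2. Quantum State Estimation

A predictive density operator $\rho$ assigns a density operator $\rho(x)$ on $\mathcal H^{\mathrm Y}$ to each $x\in\mathcal X$. The set $\mathcal D$ of all such $\rho$ is a compact subset of a Euclidean space. The risk of $\rho$ and its Bayes risk under a prior $\pi$ are

$$R(\theta,\rho)=\sum_xp(x\mid\theta)\,L(\sigma_{\theta,x},\rho(x)),\qquad R(\pi,\rho)=\int R(\theta,\rho)\,\mathrm d\pi(\theta).$$

Here and below, terms of weight zero are omitted. Both risks take values in $[0,\infty]$, and $R(\theta,\rho)=R(\delta_\theta,\rho)$ for the point mass $\delta_\theta$. We call $\rho$ minimax if it minimizes $\sup_\theta R(\theta,\rho)$ over $\mathcal D$.

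### 2.3. Notations

Following [5], we identify $\theta$ with the tuple $(S_\theta(x))_{x\in\mathcal X}$. Thus $\Theta$ is a subset of a Euclidean space and $S_\theta(x)$ is continuous in $\theta$. Let $\mathcal P$ denote the Borel probability measures on $\Theta$, with the topology of weak convergence. For $\pi\in\mathcal P$, put

$$S_\pi(x)=\int S_\theta(x)\,\mathrm d\pi(\theta),\qquad p_\pi(x)=\operatorname{Tr}S_\pi(x),\qquad m(\pi)=\min_{x\in\mathcal X}p_\pi(x),$$

and let $\sigma_\pi(x)=S_\pi(x)/p_\pi(x)$ whenever $p_\pi(x)>0$. If $m(\pi)>0$, this defines the Bayesian predictive density operator $\sigma_\pi\in\mathcal D$.

The conditional entropy of Y given the outcome is

$$H(\pi)=\sum_x\bigl\{p_\pi(x)\log p_\pi(x)-\operatorname{Tr}S_\pi(x)\log S_\pi(x)\bigr\}. \tag{4}$$

The conditional Holevo mutual information, denoted by $I_{\theta,\sigma|x}(\pi)$ in [5], is the finite number

$$I(\pi)=H(\pi)-\int H(\delta_\theta)\,\mathrm d\pi(\theta). \tag{5}$$

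We also put $D_\rho(\pi)=\sum_xp_\pi(x)L(\sigma_\pi(x),\rho(x))$, which is nonnegative by Klein's inequality. Expanding the definitions, as we do in Appendix A, gives

$$R(\pi,\rho)=-\sum_x\operatorname{Tr}S_\pi(x)\log\rho(x)-\int H(\delta_\theta)\,\mathrm d\pi(\theta)=I(\pi)+D_\rho(\pi). \tag{6}$$

This is the conditional form of Donald's identity [18]. It contains the Bayes optimality found in [2]:

$$R(\pi,\rho)\ge I(\pi)\ \text{ for all }\rho\in\mathcal D,\qquad R(\pi,\sigma_\pi)=I(\pi)\ \text{ if }m(\pi)>0. \tag{7}$$

## 3. Minimax Estimation of Quantum States

We work under the hypotheses of [5]:

- The parameter space $\Theta$ is compact.
- Each outcome $x$ has $p(x\mid\theta)>0$ for at least one $\theta$.

The remaining condition listed there, $E_x\ne0$, follows from the second one.

The probability measures on a compact metric space form a compact metrizable space under weak convergence [19]. Hence every sequence in $\mathcal P\times\mathcal D$ has a convergent subsequence. By the second hypothesis, some prior has $m(\pi)>0$: choose a suitable $\theta$ for each $x$ and average the point masses.

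Two lemmas are needed. The first records routine continuity properties.

**Lemma 1.** *The functions $m$ and $I$ are continuous on $\mathcal P$, and $R(\pi,\rho)$ is lower semicontinuous on $\mathcal P\times\mathcal D$.*

**Proof.** The map $\pi\mapsto S_\pi(x)$ is continuous, and so is $t\log t$ on $[0,1]$. Hence $m$ and $H$ are continuous. In particular, $H(\delta_\theta)$ is continuous in $\theta$, so its integral is continuous in $\pi$, and therefore $I$ is continuous. By (3),

$$-\operatorname{Tr}S_\pi(x)\log\rho(x)=\sup_{s>0}\bigl\{-\operatorname{Tr}S_\pi(x)\log(\rho(x)+s\mathbf 1)\bigr\},$$

which is a supremum of continuous functions of $(\pi,\rho)$. The last claim now follows from (6). □

The second lemma bounds the risk at $\theta$ by the information gained from moving prior mass to $\theta$. For fixed $\theta$ and $0<u<1$, write

$$\pi^{(u)}=(1-u)\pi+u\delta_\theta .$$

Since $p_{\pi^{(u)}}(x)\ge(1-u)p_\pi(x)$ for every $x$,

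$$m(\pi^{(u)})\ge(1-u)\,m(\pi). \tag{8}$$

**Lemma 2.** *If $m(\pi)>0$, then for every $\theta\in\Theta$,*

$$R(\theta,\sigma_\pi)\le I(\pi)+\liminf_{u\downarrow0}\frac{I(\pi^{(u)})-I(\pi)}{u}.$$

**Proof.** By (8), $\tau_u=\sigma_{\pi^{(u)}}$ is defined, and $\tau_u\to\sigma_\pi$ as $u\downarrow0$ because every $p_\pi(x)$ is positive. The two statements in (7) give

$$I(\pi^{(u)})=(1-u)R(\pi,\tau_u)+uR(\theta,\tau_u)\ge(1-u)I(\pi)+uR(\theta,\tau_u).$$

Thus $R(\theta,\tau_u)\le I(\pi)+\{I(\pi^{(u)})-I(\pi)\}/u$. Let $u\downarrow0$ and use the lower semicontinuity of $R$. □

The lemma does not require $\sigma_\pi(x)$ to be invertible, so singular states need no separate treatment below.

We state the two theorems with the numbers they have in [5]. The first says that every predictive density operator is matched or improved by a limit of Bayesian ones.

**Theorem 1** ([5])**.** *Let $\rho\in\mathcal D$.*

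(1) *If $\hat\pi$ minimizes $D_\rho$ over $\mathcal P$ and $m(\hat\pi)>0$, then $R(\theta,\sigma_{\hat\pi})\le R(\theta,\rho)$ for all $\theta$.*

(2) *There are priors $\pi_k'$ with $m(\pi_k')>0$ such that $\pi_k'$ converges to a minimizer of $D_\rho$, and $\sigma_{\pi_k'}$ converges to some $\rho_\infty\in\mathcal D$ with $R(\theta,\rho_\infty)\le R(\theta,\rho)$ for all $\theta$.*

A latent information prior is a maximizer of $I$ over $\mathcal P$. The main theorem connects these priors with minimax estimation.

**Theorem 2** ([5])**.**

(1) *If $\hat\pi$ is a latent information prior and $m(\hat\pi)>0$, then $\sigma_{\hat\pi}$ is minimax.*

(2) *There are priors $\pi_k'$ with $m(\pi_k')>0$ such that $\pi_k'$ converges to a latent information prior and $\sigma_{\pi_k'}$ converges to a minimax predictive density operator.*

Both proofs are in Appendix A. The proof of Theorem 2 does not use Theorem 1 and can be read first.

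That proof also gives a rate. It shows that the minimax risk equals $C=\max_\pi I(\pi)$ and that every maximizer $\pi_n$ of (1) satisfies (2). Therefore

$$C-\frac1n\le I(\pi_n)\le C\le\sup_\theta R(\theta,\sigma_{\pi_n})\le C+\frac1n ,$$

with error terms that do not depend on the model, the dimension or the number of outcomes.

## 4. Two Qubit System

This section shows by an example that the limit in Theorem 2 (2) is necessary, and that mixing a latent information prior with an arbitrary prior of full support does not suffice.

Let X and Y be qubits, let $E_x=|x\rangle\langle x|$ for $x\in\{0,1\}$, and put $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$. For $\theta=1,2,3,4$, let $\sigma_\theta^{\mathrm{XY}}$ be the pure state with vector

$$|0\rangle|0\rangle,\qquad|0\rangle|1\rangle,\qquad\frac{|0\rangle|+\rangle+|1\rangle|0\rangle}{\sqrt2},\qquad|1\rangle|1\rangle,$$

respectively. A prior $\pi=(w_1,w_2,w_3,w_4)$ has

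$$S_\pi(0)=\begin{pmatrix}w_1+w_3/4&w_3/4\\ w_3/4&w_2+w_3/4\end{pmatrix},\qquad S_\pi(1)=\begin{pmatrix}w_3/2&0\\0&w_4\end{pmatrix}. \tag{9}$$

**Proposition 1.** *In this model, the only minimax predictive density operator is $\rho_*(0)=\rho_*(1)=\mathbf 1/2$, and the only latent information prior is $\hat\pi=(1/2,1/2,0,0)$. No prior with $m(\pi)>0$ has $\sigma_\pi=\rho_*$.*

**Proof.** All conditional states are pure, so $R(\theta,\rho_*)=\log2=I(\hat\pi)$ for every $\theta$. By (7), $\rho_*$ is minimax and $\hat\pi$ maximizes $I$.

Let $\rho$ be minimax. Then $R(\hat\pi,\rho)\le\log2$, so (6) gives $D_\rho(\hat\pi)=0$, that is, $\rho(0)=\mathbf 1/2$. The risk bounds at $\theta=3,4$ now read $-\langle j|\log\rho(1)|j\rangle\le\log2$ for $j=0,1$. Adding them gives $\det\rho(1)\ge1/4$, and hence $\rho(1)=\mathbf 1/2$.

By (6), $I(\pi)=\log2-D_{\rho_*}(\pi)$. Thus $\pi$ maximizes $I$ exactly when both matrices in (9) are multiples of $\mathbf 1$. This forces $w_3=w_4=0$ and $w_1=w_2$. A prior with $m(\pi)>0$ and $\sigma_\pi=\rho_*$ would therefore equal $\hat\pi$, which is impossible because $m(\hat\pi)=0$. □

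If $\mu$ is the uniform prior and $\pi=(1-u)\hat\pi+u\mu$, then (9) gives $\sigma_\pi(1)=\operatorname{diag}(1/3,2/3)$ for every $0<u<1$. These priors converge to $\hat\pi$ as $u\downarrow0$, but the limit of $\sigma_\pi$ is not minimax. The weights $w_3$ and $w_4$ have to vanish in the asymptotic ratio $2:1$, and maximizing (1) selects this ratio automatically.

## Appendix A. Proofs

**Proof of (6).** Since $S_\pi(x)=p_\pi(x)\sigma_\pi(x)$, definition (4) is equivalent to $H(\pi)=-\sum_xp_\pi(x)\operatorname{Tr}\sigma_\pi(x)\log\sigma_\pi(x)$. Hence

$$D_\rho(\pi)=-\sum_x\operatorname{Tr}S_\pi(x)\log\rho(x)-H(\pi). \tag{A1}$$

Together with (5), this is the second equality in (6). For $\pi=\delta_\theta$, the left side of (A1) is $R(\theta,\rho)$. Integrating this case over $\theta$ gives the first equality. The integration is valid for singular $\rho(x)$ as well, because (3) is a finite sum of nonnegative linear functions of $S$ with coefficients in $[0,\infty]$. □

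**Proof of Theorem 1.** (1) Fix $\theta$. We may assume $R(\theta,\rho)<\infty$. Then $D_\rho(\hat\pi)\le D_\rho(\delta_\theta)=R(\theta,\rho)$ is finite, and so is $R(\hat\pi,\rho)$. By (6) and $D_\rho(\hat\pi^{(u)})\ge D_\rho(\hat\pi)$,

$$I(\hat\pi^{(u)})-I(\hat\pi)\le u\{R(\theta,\rho)-R(\hat\pi,\rho)\}.$$

Lemma 2 and (7) give $R(\theta,\sigma_{\hat\pi})\le I(\hat\pi)+R(\theta,\rho)-R(\hat\pi,\rho)\le R(\theta,\rho)$.

(2) Put $\rho_n(x)=e^{-1/n}\rho(x)+(1-e^{-1/n})\mathbf 1/d$. This operator has the same eigenvectors as $\rho(x)$, so (3) gives $R(\theta,\rho_n)\le R(\theta,\rho)+1/n$. It is also invertible, so $D_{\rho_n}$ is finite and continuous by (A1).

Let $\nu_n$ maximize $m(\pi)e^{-nD_{\rho_n}(\pi)}$ over $\mathcal P$. The maximum is positive, so $m(\nu_n)>0$. For any $\theta$, maximality and (8) give $D_{\rho_n}(\nu_n)-D_{\rho_n}(\nu_n^{(u)})\le-n^{-1}\log(1-u)$. By (6), this means

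$$I(\nu_n^{(u)})-I(\nu_n)\le u\{R(\theta,\rho_n)-R(\nu_n,\rho_n)\}-\frac1n\log(1-u).$$

Lemma 2 therefore yields

$$R(\theta,\sigma_{\nu_n})+R(\nu_n,\rho_n)-I(\nu_n)\le R(\theta,\rho)+\frac2n .$$

Choose a subsequence along which $(\nu_n,\sigma_{\nu_n})$ converges, with limit $(\nu_\infty,\rho_\infty)$. Since $\rho_n\to\rho$, Lemma 1 and (6) give

$$R(\theta,\rho_\infty)+D_\rho(\nu_\infty)\le R(\theta,\rho)\qquad\text{for every }\theta .$$

In particular, $R(\theta,\rho_\infty)\le R(\theta,\rho)$. Integrating the last display against any $\pi\in\mathcal P$ and subtracting $I(\pi)$ gives $D_{\rho_\infty}(\pi)+D_\rho(\nu_\infty)\le D_\rho(\pi)$. Hence $\nu_\infty$ minimizes $D_\rho$. □

**Proof of Theorem 2.** By (7), $I(\pi)\le\sup_\theta R(\theta,\rho)$ for all $\pi\in\mathcal P$ and $\rho\in\mathcal D$. Consequently, if a pair $(\pi_*,\rho_*)$ satisfies

$$R(\theta,\rho_*)\le I(\pi_*)\qquad\text{for every }\theta, \tag{A2}$$

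then $\rho_*$ is minimax and $\pi_*$ is a latent information prior.

(1) Since $I(\hat\pi^{(u)})\le I(\hat\pi)$, Lemma 2 gives (A2) for the pair $(\hat\pi,\sigma_{\hat\pi})$.

(2) Let $\pi_n$ maximize the continuous function $m(\pi)e^{nI(\pi)}$ on the compact set $\mathcal P$. The maximum is positive, so $m(\pi_n)>0$. For any $\theta$, maximality and (8) give

$$I(\pi_n^{(u)})-I(\pi_n)\le\frac1n\log\frac{m(\pi_n)}{m(\pi_n^{(u)})}\le-\frac1n\log(1-u).$$

Since $-u^{-1}\log(1-u)\to1$ as $u\downarrow0$, Lemma 2 yields

$$R(\theta,\sigma_{\pi_n})\le I(\pi_n)+\frac1n\qquad\text{for every }\theta,$$

which is (2). Choose a subsequence along which $(\pi_n,\sigma_{\pi_n})$ converges in $\mathcal P\times\mathcal D$. By Lemma 1, its limit satisfies (A2). □

## References

1. Holevo, A.S. *Probabilistic and Statistical Aspects of Quantum Theory*; North-Holland: Amsterdam, The Netherlands, 1982.
2. Tanaka, F.; Komaki, F. Bayesian predictive density operators for exchangeable quantum-statistical models. *Phys. Rev. A* **2005**, *71*, 052323.
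3. Aitchison, J. Goodness of prediction fit. *Biometrika* **1975**, *62*, 547–554.
4. Komaki, F. Bayesian predictive densities based on latent information priors. *J. Stat. Plan. Inference* **2011**, *141*, 3705–3715.
5. Koyama, T.; Matsuda, T.; Komaki, F. Minimax estimation of quantum states based on the latent information priors. *Entropy* **2017**, *19*, 618.
6. Kemperman, J.H.B. On the Shannon capacity of an arbitrary channel. *Indag. Math. (Proc.)* **1974**, *77*, 101–115.
7. Schumacher, B.; Westmoreland, M.D. Optimal signal ensembles. *Phys. Rev. A* **2001**, *63*, 022308; arXiv:quant-ph/9912122.
8. Bondaschi, M.; Gastpar, M. The conditional regret-capacity theorem for batch universal prediction. *arXiv* **2025**, arXiv:2508.10282.
9. Grünwald, P.D.; Dawid, A.P. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Stat.* **2004**, *32*, 1367–1433.
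10. Tanaka, F. Quantum minimax theorem. *arXiv* **2014**, arXiv:1410.3639.
11. Bondaschi, M.; Gastpar, M. Batch universal prediction via conditional additive smoothing. *arXiv* **2026**, arXiv:2610.41859.
12. Hsuan, F.C. A stepwise Bayesian procedure. *Ann. Stat.* **1979**, *7*, 860–868.
13. Brown, L.D. A complete class theorem for statistical problems with finite sample spaces. *Ann. Stat.* **1981**, *9*, 1289–1300.
14. Quadeer, M.; Tomamichel, M.; Ferrie, C. Minimax quantum state estimation under Bregman divergence. *Quantum* **2019**, *3*, 126; arXiv:1808.08984.
15. Fiacco, A.V.; McCormick, G.P. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*; Wiley: New York, NY, USA, 1968.
16. Boyd, S.; Vandenberghe, L. *Convex Optimization*; Cambridge University Press: Cambridge, UK, 2004.
17. Petz, D. *Quantum Information Theory and Quantum Statistics*; Springer: Berlin, Germany, 2008.
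18. Donald, M.J. Further results on the relative entropy. *Math. Proc. Camb. Philos. Soc.* **1987**, *101*, 363–373.
19. Billingsley, P. *Convergence of Probability Measures*, 2nd ed.; Wiley: New York, NY, USA, 1999.
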